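\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\s}{\mathfrak{s}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lo}{\mathbb{L}}
\newcommand{\wH}{\widetilde H}
\newcommand{\hH}{\widehat H}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\title{Stable and quasi-optimal tangential interpolation\\ with prescribed left data\thanks{January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sided rational Krylov method needs left and right interpolation data, and a poor pairing can produce an unstable reduced model. We prove that one half of the data can be chosen freely. For every stable multi-input-multi-output system and any $l$ left tangential data in the open right half plane, there are $k\le l$ right tangential data such that a stable model of order at most $k$ interpolates both sets. Its error has a closed form. Suppose the left data are obtained by reflecting the poles of a stable model of order $l$ and keeping its output directions. Then the $H_\infty$ error of the interpolant is at most $4l+2$ times the error of that model, and its $H_2$ error is no larger. For prescribed left data, no choice of right data can guarantee a factor below $2l+1$. The interpolant is the two-sided projection whenever the Loewner matrix has full column rank. For distinct left shifts, this rank can be achieved for every single-output system, and it holds for generic systems with several outputs. The proof rests on a version of the Beurling--Lax theorem for subspaces that are not shift invariant. It is an existence proof and does not supply an algorithm.
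\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{Stable tangential interpolation with prescribed left data}

\section{Introduction}
We study model order reduction (MOR) of the multi-input-multi-output (MIMO) system
\begin{equation*}
\left\{
\begin{aligned}
\frac{dx(t)}{dt}&=Ax(t)+Bu(t),\\
y(t)&=Cx(t),
\end{aligned}
\right.
\end{equation*}
where $A\in\F^{n\times n}$, $B\in\F^{n\times m}$, $C\in\F^{p\times n}$, and $\F$ is $\R$ or $\C$. Throughout, all eigenvalues of $A$ have negative real part. Let $V$ and $W$ be two matrices with $W^HV$ square and nonsingular. The transfer functions of the system and of its two-sided projection are
\begin{equation}\label{eq:proj}
H(\s)=C(\s I-A)^{-1}B,\qquad CV(\s W^HV-W^HAV)^{-1}W^HB.
\end{equation}
In a tangential rational Krylov method, the columns of $V$ are $(s_jI-A)^{-1}Bb_j$ and the rows of $W^H$ are $c_i^HC(t_iI-A)^{-1}$. The reduced model then matches $H(s_j)b_j$ and $c_i^HH(t_i)$ \cite{GVV04,ABG}.

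Lin \cite{Lin} derived the exact remainder of this interpolation for one input and one output, and used it to search for shifts with a small $H_\infty$ error. Three difficulties remain in that work. The projection need not be stable. Once the right shifts are chosen, there is no principle for choosing the left ones. And the remainder formula does not cover varying tangential directions. Behind all three lies one question: \emph{given the data on one side, are there data on the other side for which the interpolant is stable and nearly as accurate as the given data allow?}

We show that the answer is yes, for any numbers of inputs and outputs. Any $l$ left data in the open right half plane can be completed by at most $l$ right data so that the interpolant $\wH$ is stable (Theorem~\ref{thm:complete}). If the left data come from the poles and output directions of a stable model $\hH$ of order $l$, then
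\begin{equation*}
\|H-\wH\|_{\infty}\le(4l+2)\|H-\hH\|_{\infty},\qquad \|H-\wH\|_{2}\le\|H-\hH\|_{2}
\end{equation*}
(Theorem~\ref{thm:error}). The factor does not depend on $n$, $m$, $p$, the damping of the system, or gaps between its Hankel singular values. Since $\hH$ is arbitrary, stable two-sided tangential interpolation comes within $4l+2$ of optimal $H_\infty$ reduction. For prescribed left data, linear growth in $l$ is unavoidable (Theorem~\ref{thm:sharp}). To write $\wH$ as a projection \eqref{eq:proj} we need a rank condition, which is discussed in Section~\ref{sec:rank}.

Two known constructions are closest to ours. The first is the one-sided $H_2$ pseudo-optimal model, studied by Wolf \cite{Wolf} and Panzer \cite{Panzer} and going back to Walsh in the scalar case. Its poles are the mirror images of the right shifts, so it is stable, but it satisfies only the right interpolation conditions. We use this model and its error factorization. The second is the $H_2$ optimal model \cite{ML,GAB}. It is stable and interpolates on both sides, but all its data are dictated by the system, and it can ignore a narrow resonance that dominates the $H_\infty$ error. Our result keeps both sets of conditions while leaving one set free.

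Gallivan, Vandendorpe and Van Dooren \cite{GVV03} studied which scalar models are interpolants when shifts may lie anywhere in the plane. Interpolatory $H_\infty$ methods that start from the $H_2$ optimal data and tune a feedthrough term are developed in \cite{FBG,CBG}. A recent method for enforcing stability in scalar $H_2$ reduction is \cite{ADV}. We know of no earlier result that gives stability for arbitrary left data, or a system-independent $H_\infty$ quasi-optimality factor for stable MIMO tangential interpolation.

The main tool is Lemma~\ref{lem:inner}: any $l$ linear conditions on vector-valued power series are satisfied by all columns of some rational inner matrix of degree at most $l$. For shift-invariant conditions, this is the Beurling--Lax theorem \cite{Lax}. For scalar functions it is a relative of the Hobby--Rice theorem \cite{HR}, and the use of Borsuk's theorem with Blaschke products is due to Fisher and Micchelli \cite{FM}. In the matrix case we count solutions modulo two on the manifold of inner functions. Baratchart and Olivi \cite{BO} used this manifold to study the critical points of $H_2$ approximation.

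Section~\ref{sec:main} states the two main theorems and proves them in four steps. Section~\ref{sec:rank} treats the rank condition. Section~\ref{sec:hinf} applies the results to interpolatory $H_\infty$ reduction, proves the lower bound, and allows left shifts on the imaginary axis. Section~\ref{sec:concl} concludes.

\medskip
\noindent{\bf Notation}:
Write $\iota=\sqrt{-1}$, and let $\C_+$ be the open right half plane. A proper rational matrix is \emph{stable} if its poles lie in $-\C_+$, and \emph{antistable} if they lie in $\C_+$. Order and degree mean McMillan degree. If $G$ is proper and has no imaginary poles, then
\[
G=[G]_++G(\infty)+[G]_-,
\]
where $[G]_+$ is stable, $[G]_-$ is antistable, and both are strictly proper. We put $G^\sim(\s)=G(-\bar\s)^H$. The norm $\|G\|_\infty$ is the supremum of the spectral norm on the imaginary axis, and $\|G\|_2$ is the usual $L_2$ norm there. The Hankel singular values of $[G]_+$ are $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$.

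We use three facts from Glover \cite{Glover}.
\begin{enumerate}
\item[(G1)] $\sigma_1(G)$ is the minimum of $\|G-F\|_\infty$ over antistable $F$.
\item[(G2)] $\|[G]_+\|_\infty\le2\sum_j\sigma_j(G)$.
\item[(G3)] There is a stable $\hH$ over $\F$, of order at most $l$, with $\sigma_1(H-\hH)=\sigma_{l+1}(H)$.
\end{enumerate}
Applying (G1) and (G2) to $G(-\s)$ gives $\|[G]_-\|_\infty\le2d\|G\|_\infty$ when $[G]_-$ has degree at most $d$. In that case,
\begin{equation}\label{eq:plus}
\|[G]_+\|_\infty\le(2d+1)\|G\|_\infty+\|G(\infty)\|\le(2d+2)\|G\|_\infty .
\end{equation}

\section{The completion theorem and the error formula}\label{sec:main}
We describe interpolation data by matrices, which covers repeated shifts and real arithmetic at once.

\emph{Right data} of size $k$ are a pair $S\in\F^{k\times k}$, $R\in\F^{m\times k}$ such that the eigenvalues of $S$ lie in $\C_+$ and $S+S^H=R^HR$. The last equation is only a normalization: every observable pair with eigenvalues in $\C_+$ is similar to one that satisfies it. Define $V$, $B_\perp$ and $\Phi$ by
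\begin{equation}\label{eq:right}
VS-AV=BR,\qquad B_\perp=B-VR^H,\qquad \Phi(\s)=I-R(\s I+S^H)^{-1}R^H.
\end{equation}
If $Sx=s_jx$ and $b_j=Rx$, then $Vx=(s_jI-A)^{-1}Bb_j$. So $V$ spans a tangential rational Krylov subspace. The associated reduced model is
\begin{equation}\label{eq:model}
\wH(\s)=CV(\s I+S^H)^{-1}R^H .
\end{equation}
It is stable, and its poles are among the points $-\bar s_j$. For $k=0$ we put $\wH=0$ and $\Phi=I$.

\emph{Left data} of size $l$ are a pair $T\in\F^{l\times l}$, $L\in\F^{l\times p}$ such that the eigenvalues of $T$ lie in $\C_+$ and $T+T^H=LL^H$. Define
\begin{equation}\label{eq:left}
TW^H-W^HA=LC,\qquad C_\perp=C-L^HW^H,\qquad \Psi(\s)=I-L^H(\s I+T^H)^{-1}L.
\end{equation}
If $y^HT=t_iy^H$ and $c_i^H=y^HL$, then $y^HW^H=c_i^HC(t_iI-A)^{-1}$. The \emph{comparison class} of the left data is
\begin{equation*}
\mathcal C(T,L)=\{D+L^H(\s I+T^H)^{-1}X:\ D\in\F^{p\times m},\ X\in\F^{l\times m}\}.
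\end{equation*}

The first theorem holds for any test matrix, whether or not it comes from left data.

\begin{theorem}\label{thm:complete}
Let $W\in\F^{n\times l}$ be arbitrary. There are right data $(S,R)$ over $\F$, of size $k\le l$, such that
\begin{equation}\label{eq:complete}
W^HB_\perp=0 .
\end{equation}
We call such data a \emph{completion} of $W$. Suppose that, for a completion, $\Lo:=W^HV$ has rank $k$. Then for every $Y\in\C^{l\times k}$ with $Y^H\Lo$ nonsingular, the projection \eqref{eq:proj} with bases $V$ and $WY$ equals the stable model \eqref{eq:model}.
\end{theorem}

\begin{theorem}\label{thm:error}
Let $(T,L)$ be left data of size $l$, let $W$ be given by \eqref{eq:left}, and take any completion of $W$. Then
\begin{equation}\label{eq:formula}
H(\s)-\wH(\s)=\Psi(\s)\,C_\perp(\s I-A)^{-1}B_\perp\,\Phi(\s),
\end{equation}
and $\wH$ interpolates $H$ at both the left and the right data. For every $\hH\in\mathcal C(T,L)$,
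\begin{eqnarray}
\|H-\wH\|_\infty&\le&(4l+2)\|H-\hH\|_\infty,\label{eq:hinf}\\
\|H-\wH\|_\infty&\le&2\sum_{j\ge1}\min\{\sigma_j(H),\ \sigma_1(H-\hH)\}.\label{eq:hankel}
\end{eqnarray}
If $\hH(\infty)=0$, then $4l+2$ can be replaced by $4l+1$, and $\|H-\wH\|_2\le\|H-\hH\|_2$.
\end{theorem}

The proofs take four \emph{steps}. Step 1 collects the one-sided identities, Step 2 proves the lemma on inner functions, and Steps 3 and 4 prove the two theorems. We first make some observations.

\begin{enumerate}
\item Every stable model $\hH$ of order $l$ lies in a comparison class. Choose a minimal realization $(\widehat A,\widehat B,\widehat C,D)$ whose observability Gramian is the identity, and put $T=-\widehat A^H$, $L=\widehat C^H$. The left shifts are then the mirror images of the poles of $\hH$.

\item Transposition exchanges the two sides. One may therefore prescribe the right data and obtain the left data from the theorem.

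\item For $m=p=1$, we have $\Phi=1/g_b$ and $B_\perp=g_b(A)b$ in the notation of \cite{Lin}. Thus \eqref{eq:formula} is a tangential counterpart of Lin's remainder formula, for completed data. Both outer factors are unitary on the imaginary axis, and this is what turns the formula into an estimate.

\item Equation \eqref{eq:complete} consists of $lm$ scalar equations, and right data of size $l$ have $lm$ free parameters. The difficulty is to solve these nonlinear equations with all shifts in $\C_+$. We do not claim that the solution is unique.
\end{enumerate}

\subsection{{\it Step 1:} One-sided identities}
The following identities belong to the theory of pseudo-optimal reduction \cite{Wolf,Panzer}. We include the short proofs.

\begin{lemma}\label{lem:one}
Let $(S,R)$ be right data, and put $H_\perp(\s)=C(\s I-A)^{-1}B_\perp$.
\begin{enumerate}
\item[\rm(a)] $\Phi^\sim=\Phi^{-1}=I+R(\s I-S)^{-1}R^H$. If $Sx=s_jx$, then $\Phi(s_j)Rx=0$.
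\item[\rm(b)] $H-\wH=H_\perp\Phi$ and $\wH\Phi^\sim=CV(\s I-S)^{-1}R^H$. Hence $H_\perp=[H\Phi^\sim]_+$.
\item[\rm(c)] If a contour $\Gamma\subset-\C_+$ encloses the eigenvalues of $A$, then
\[
B_\perp=\frac1{2\pi\iota}\oint_\Gamma(\s I-A)^{-1}B\,\Phi^\sim(\s)\,d\s .
\]
\item[\rm(d)] The controllability Gramians of $(A,B)$ and $(A,B_\perp)$ satisfy $P=P_\perp+VV^H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the second identity in (b) follow by multiplying out and using $R^HR=(\s I+S^H)-(\s I-S)$.

From \eqref{eq:right} we get $(\s I-A)V=V(\s I+S^H)+B_\perp R$. Multiply by $(\s I-A)^{-1}$ on the left and by $(\s I+S^H)^{-1}R^H$ on the right. This gives
\[
V(\s I+S^H)^{-1}R^H=(\s I-A)^{-1}\bigl(B-B_\perp\Phi(\s)\bigr),
\]
which proves the first identity in (b).

For (c), note that $(\s I-A)^{-1}BR(\s I-S)^{-1}=V(\s I-S)^{-1}-(\s I-A)^{-1}V$. The contour integral of this expression is $-V$, so the integral in (c) equals $B-VR^H$.

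For (d), equation \eqref{eq:right} gives $AVV^H+VV^HA^H=B_\perp B_\perp^H-BB^H$. Add the Lyapunov equation for $P_\perp$.
\end{proof}

The pair $(T^H,L^H)$ is right data for the system $(A^H,C^H,B^H)$. The same calculations therefore show that $\Psi^\sim=\Psi^{-1}$, that $y^HL\Psi(t_i)=0$ whenever $y^HT=t_iy^H$, and that
\begin{eqnarray}
C(\s I-A)^{-1}&=&L^H(\s I+T^H)^{-1}W^H+\Psi(\s)C_\perp(\s I-A)^{-1},\label{eq:dual1}\\
\Psi^\sim(\s)L^H(\s I+T^H)^{-1}&=&L^H(\s I-T)^{-1}.\label{eq:dual2}
\end{eqnarray}
The observability Gramians of $(A,C)$ and $(A,C_\perp)$ satisfy $Q=Q_\perp+WW^H$.

\subsection{{\it Step 2:} Inner functions that satisfy linear conditions}
A rational $m\times m$ matrix $\Theta(z)=\sum_{j\ge0}\Theta_jz^j$ is \emph{inner} if it is analytic on the closed unit disk and unitary on the unit circle. Its degree is the number of zeros of $\det\Theta$ in the disk. We say that it is \emph{over} $\F$ if all $\Theta_j\in\F^{m\times m}$.

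\begin{lemma}\label{lem:inner}
Let $G_j\in\F^{l\times m}$, $j\ge0$, satisfy $\sum_j\|G_j\|<\infty$. There is an inner function $\Theta$ over $\F$, of degree at most $l$, such that $\Theta(1)=I$ and
\begin{equation}\label{eq:G}
\sum_{j\ge0}G_j\Theta_j=0 .
\end{equation}
\end{lemma}

Equation \eqref{eq:G} is preserved when $\Theta$ is multiplied on the right by a constant unitary matrix. So the normalization $\Theta(1)=I$ can always be imposed afterwards. We assume $l\ge1$ and put $\nu=\dim_\R\F$.

\subsubsection{The manifold of inner functions}
Let $U(k)$ denote the group of unitary $k\times k$ matrices over $\F$. We recall the standard description of inner functions by unitary realizations; see, e.g., \cite{HOP}. Each matrix
\[
\mathbf U=\begin{bmatrix}\mathbf d&\mathbf c\\ \mathbf b&\mathbf a\end{bmatrix}\in U(m+k)
\quad\text{defines the inner function}\quad
\Theta(z)=\mathbf d+z\mathbf c(I-z\mathbf a)^{-1}\mathbf b .
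\]
Its degree is at most $k$, with equality exactly when the spectral radius of $\mathbf a$ is less than one. Every inner function of degree $k$ arises in this way, and $\mathbf U$ is unique up to a unitary change of the state basis.

Two consequences will be used. First, the inner functions of degree at most $k$ form a continuous image of $U(m+k)$. They are therefore compact for coefficientwise convergence. Since $\|\Theta_j\|\le1$, the left side of \eqref{eq:G} is jointly continuous in $\Theta$ and in the summable sequence $G$. Thus
\begin{equation}\label{eq:closed}
\text{the set of $G$ for which \eqref{eq:G} has a solution of degree $\le k$ is closed.}
\end{equation}

Second, the compact group $U(k)\times U(m)$ acts on the open set of minimal $\mathbf U\in U(m+k)$, by change of state basis and by right multiplication of $\Theta$. The action is free: an element that fixes $\mathbf U$ fixes $\Theta$, so its second component is $I$, and then its first component is $I$ by minimality. The quotient $\cM_k$ is a real-analytic manifold without boundary, and
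\[
\dim\cM_k=\dim U(m+k)-\dim U(k)-\dim U(m)=\nu km .
\]
We identify $\cM_k$ with the inner functions of degree $k$ that satisfy $\Theta(1)=I$.

A tangent vector of $\cM_k$ is determined by the derivatives of the coefficients $\Theta_j$. Indeed, the Ho--Kalman construction, with a fixed nonzero $k\times k$ minor of the Hankel matrix, gives a minimal realization that depends smoothly on finitely many coefficients. Normalizing its observability Gramian to the identity makes this realization unitary. If the coefficients are stationary along a curve, then so is this lift of the curve, and the tangent vector is zero.

\subsubsection{The case $\nu m\ge2$}
By \eqref{eq:closed}, it suffices to treat the finite-dimensional space $\cG$ of sequences with $G_j=0$ for $j>N$, where $N\ge l$ is arbitrary. For $0\le k\le l$, put
\[
Z_k=\Bigl\{(\Theta,G)\in\cM_k\times\cG:\ \sum_jG_j\Theta_j=0\Bigr\},\qquad \pi_k(\Theta,G)=G .
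\]

\emph{Dimensions.} Fix $\Theta\in\cM_k$. If $\Theta_j\xi=0$ for all $j\le N$ and some $\xi\ne0$, then $\det\Theta$ has a zero of order at least $N+1>k$ at the origin, which is impossible. So the matrix obtained by stacking $\Theta_0,\dots,\Theta_N$ has rank $m$, and $G\mapsto\sum_jG_j\Theta_j$ maps $\cG$ onto $\F^{l\times m}$. Hence $Z_k$ is a vector bundle over $\cM_k$, and
\[
\dim Z_k=\dim\cG-\nu m(l-k).
\]

\emph{Lower degrees.} Let $\Omega$ be the complement in $\cG$ of $\bigcup_{k<l}\pi_k(Z_k)$. It is open by \eqref{eq:closed}. For $k<l$ we have $\dim Z_k\le\dim\cG-2$. Any two points of $\Omega$ can be joined by a path transverse to these maps $\pi_k$, and such a path misses their images. So $\Omega$ is connected.

\emph{Properness.} The map $\pi_l:\pi_l^{-1}(\Omega)\to\Omega$ is proper. To see this, let $(\Theta^{(i)},G^{(i)})\in Z_l$ with $G^{(i)}\to G\in\Omega$. Along a subsequence, unitary realizations of $\Theta^{(i)}$ converge in $U(m+l)$. The limit defines a solution of \eqref{eq:G} for $G$. Since $G\in\Omega$, this solution has degree $l$, so the limit realization is minimal. The subsequence therefore converges in $Z_l$.

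A smooth proper map between manifolds of equal dimension, with connected target, has a degree modulo two: the number of preimages of a regular value has constant parity \cite[Chapter 5]{Hirsch}. We compute this parity at one point.

\emph{One regular value.} Choose $G^0$ so that the $l$ rows of $\sum_jG^0_j\Theta_j$ are the first rows of $\Theta_0,\dots,\Theta_{l-1}$. Then \eqref{eq:G} says that the first row of $\Theta$ is $O(z^l)$. Put
\[
\Theta^0(z)=\mathrm{diag}(z^l,1,\dots,1).
\]
For any solution $\Theta$, the function $(\Theta^0)^{-1}\Theta$ is inner, and its degree is $\deg\Theta-l$. So there is no solution of degree less than $l$, and $G^0\in\Omega$. For a solution in $\cM_l$, this function is constant and equals $I$ at $z=1$. Thus $\Theta^0$ is the only solution in $\cM_l$.

A vector in the kernel of $d\pi_l$ at $(\Theta^0,G^0)$ is a tangent vector of $\cM_l$ whose derivative function $X(z)$ has first row $O(z^l)$. Then $(\Theta^0)^{-1}X$ is analytic on the closed disk. Differentiating $\Theta^H\Theta=I$ shows that it is skew-Hermitian on the circle, so it is constant. Since $X(1)=0$, we get $X=0$, and the tangent vector is zero. Hence $G^0$ is a regular value with exactly one preimage.

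The degree is therefore odd. A point without preimages would be a regular value of even parity, so $\pi_l$ maps onto $\Omega$. Every $G\in\cG\setminus\Omega$ has a solution of lower degree by definition. This proves the lemma for $\nu m\ge2$.

\subsubsection{The case $\F=\R$, $m=1$}
Here the lower degrees have codimension one, and we use Borsuk's theorem instead. Let $x=(x_0,\dots,x_l)$ be a real unit vector whose last nonzero entry is $x_k$. Put
\[
\gamma_j=x_j/(x_j^2+\dots+x_l^2)^{1/2},\qquad 0\le j\le k.
\]
Then $|\gamma_j|<1$ for $j<k$, and $\gamma_k=\pm1$. The Schur recursion
\[
f_k=\gamma_k,\qquad f_j(z)=\frac{\gamma_j+zf_{j+1}(z)}{1+\gamma_jzf_{j+1}(z)}\quad(j<k)
\]
defines a real inner function $\Theta_x=f_0$ of degree $k$, and $\Theta_{-x}=-\Theta_x$.

This map is continuous for coefficientwise convergence. If $x^{(i)}\to x$, then $\gamma_j^{(i)}\to\gamma_j$ for $j\le k$. The functions $f_k^{(i)}$ are bounded by one in the disk, and $f_k^{(i)}(0)\to\gamma_k=\pm1$. So they converge locally uniformly to the constant $\gamma_k$, and the recursion gives $\Theta_{x^{(i)}}\to\Theta_x$.

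The left side of \eqref{eq:G} is thus an odd continuous map from the unit sphere of $\R^{l+1}$ to $\R^l$. It has a zero by the Borsuk--Ulam theorem. The proof of Lemma~\ref{lem:inner} is complete.

\subsection{{\it Step 3:} Existence of a completion}
We prove Theorem~\ref{thm:complete}.

\begin{proof}
The matrix $\mathcal A=(A+I)(A-I)^{-1}$ has spectral radius less than one. Apply Lemma~\ref{lem:inner} to $G_j=W^H\mathcal A^jB$, and let $k\le l$ be the degree of the resulting function $\Theta$. Put
\begin{equation}\label{eq:cayley}
\Phi(\s)=\sum_{j\ge0}\Theta_j^H\Bigl(\frac{\s-1}{\s+1}\Bigr)^j,\qquad \s\in\C_+ .
\end{equation}
This function is stable, has degree $k$, is unitary on the imaginary axis, and satisfies $\Phi(\infty)=I$. Its balanced realization has both Gramians equal to the identity \cite[Theorem 5.1]{Glover}. That realization has the form \eqref{eq:right} for some right data $(S,R)$ over $\F$.

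On the contour of Lemma~\ref{lem:one}(c), the series
\[
\Phi^\sim(\s)=\sum_j\Theta_j\Bigl(\frac{\s+1}{\s-1}\Bigr)^j
\]
converges uniformly. Hence $B_\perp=\sum_j\mathcal A^jB\Theta_j$, and $W^HB_\perp=\sum_jG_j\Theta_j=0$.

For any completion, \eqref{eq:complete} and \eqref{eq:right} give
\begin{equation}\label{eq:PG}
W^HB=\Lo R^H,\qquad W^HAV=\Lo S-W^HBR=-\Lo S^H .
\end{equation}
The projection with bases $V$ and $WY$ is therefore
\[
CV\bigl(Y^H\Lo(\s I+S^H)\bigr)^{-1}Y^H\Lo R^H=\wH(\s).
\]
\end{proof}

\subsection{{\it Step 4:} The error formula and the bounds}
We prove Theorem~\ref{thm:error}.

\begin{proof}
Put $\mathcal R(\s)=C_\perp(\s I-A)^{-1}B_\perp$. Multiplying \eqref{eq:dual1} by $B_\perp$ and using \eqref{eq:complete} gives $H_\perp=\Psi\mathcal R$. With Lemma~\ref{lem:one}(b), this is \eqref{eq:formula}.

Since $c_i^H\Psi(t_i)=0$ and $\Phi(s_j)b_j=0$, the model interpolates on both sides. More generally, $\Psi^\sim(H-\wH)$ and $(H-\wH)\Phi^\sim$ are stable, which expresses the Hermite conditions at repeated shifts. Also, $H-\wH$ and $\mathcal R$ have the same $L_\infty$ and $L_2$ norms.

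By Lemma~\ref{lem:one}(b), the function $\Psi^\sim\wH\Phi^\sim$ is antistable. By \eqref{eq:dual2}, so is $\Psi^\sim\hH\Phi^\sim$ for every $\hH\in\mathcal C(T,L)$. Therefore
\begin{equation}\label{eq:key}
\mathcal R=[\Psi^\sim H\Phi^\sim]_+=[\Psi^\sim(H-\hH)\Phi^\sim]_+ .
\end{equation}

The function $G=\Psi^\sim(H-\hH)\Phi^\sim$ has the same norms as $H-\hH$, and $G(\infty)=-\hH(\infty)$. Its antistable part has degree at most $l+k\le2l$, because only $\Psi^\sim$ and $\Phi^\sim$ have poles in $\C_+$. Now \eqref{eq:plus} gives \eqref{eq:hinf}, with $4l+1$ when $\hH(\infty)=0$. In that case $G\mapsto[G]_+$ is an orthogonal projection in $L_2$, which gives the $H_2$ bound.

Equation \eqref{eq:key} remains true if an antistable function is subtracted from $H-\hH$. By (G1), $\sigma_1(\mathcal R)\le\sigma_1(H-\hH)$. The Gramian inequalities $P_\perp\le P$ and $Q_\perp\le Q$ give $\sigma_j(\mathcal R)\le\sigma_j(H)$ for every $j$. Applying (G2) to $\mathcal R$ proves \eqref{eq:hankel}.
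\end{proof}

\section{The rank of the Loewner matrix}\label{sec:rank}
The interpolant \eqref{eq:model} is always defined. To obtain it from \eqref{eq:proj}, we need the Loewner matrix $\Lo=W^HV$ to have rank $k$. We call left data \emph{simple} if $T$ has $l$ distinct eigenvalues. In an eigenbasis of $T$, the rows $c_i^H$ of $L$ are then nonzero.

For a completion, \eqref{eq:left} and \eqref{eq:PG} give
\begin{equation}\label{eq:syl}
T\Lo+\Lo S^H=LCV .
\end{equation}
In the eigenbasis of $T$, row $i$ of $\Lo$ is thus $c_i^HCV(t_iI+S^H)^{-1}$.

\begin{proposition}\label{prop:single}
Let $p=1$, let the left data be simple, and take a completion of the smallest size $k$. Then $\wH$ is the two-sided projection determined by the right data and any $k$ of the left shifts.
\end{proposition}

\begin{proof}
We first show that $(CV,S^H)$ is observable. Otherwise, make a unitary change of basis so that the first coordinates span the unobservable subspace. Partition $V=[V_1,V_2]$, $R=[R_1,R_2]$ and $\Lo=[\Lo_1,\Lo_2]$ accordingly. Then $S^H$ is block upper triangular and $CV_1=0$.

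The first block column of \eqref{eq:syl} reads $T\Lo_1+\Lo_1S_{11}^H=0$. Both $T$ and $S_{11}^H$ have eigenvalues in $\C_+$, so $\Lo_1=0$. The pair $(S_{22},R_2)$ is right data with Krylov matrix $V_2$, and
\[
W^H(B-V_2R_2^H)=W^HB_\perp+\Lo_1R_1^H=0 .
\]
This is a smaller completion, a contradiction.

Now suppose that $k$ rows of $\Lo$ annihilate a vector $x$. The scalar function $CV(\s I+S^H)^{-1}x$ has a numerator of degree less than $k$ and vanishes at $k$ distinct points. It is identically zero, so $x=0$ by observability. Apply Theorem~\ref{thm:complete}.
\end{proof}

For several outputs we prove the rank condition for generic systems. Define the finite-dimensional space
\[
\mathcal N_l=\{N(\s)/(\s+1)^{2l}:\ N\in\F[\s]^{p\times m},\ \deg N<2l\}.
\]

\begin{proposition}\label{prop:generic}
Fix $H$ and simple left data of size $l$. For almost every $\Delta\in\mathcal N_l$, every completion for the system $H+\Delta$ has size $l$ and a nonsingular Loewner matrix.
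\end{proposition}

\begin{proof}
By \eqref{eq:cayley}, right data of size $k$, taken up to unitary similarity, correspond to points of $\cM_k$. Fix such data, with $k\le l$.

In the eigenbasis of $T$, the rows of $W^HB_\perp$ are $c_i^HH_\perp(t_i)$, where $H_\perp=[H\Phi^\sim]_+$. The matrix $CV$ is determined by $\wH=H-H_\perp\Phi$. So both matrices are linear functions of the transfer function and do not depend on its realization.

We claim that the pair $(CV,W^HB_\perp)$ of $H+\Delta$ takes every value as $\Delta$ ranges over $\mathcal N_l$. For any matrix $C'$ and any stable, strictly proper $G$, the system
\[
H'=C'(\s I+S^H)^{-1}R^H+G\Phi
\]
has $CV=C'$ and $H'_\perp=G$. Such systems give every value of the pair. By Hermite interpolation at $k+l\le2l$ points, there is $\Delta\in\mathcal N_l$ such that
\[
(H+\Delta-H')\Big/\Bigl(\det\Phi(\s)\prod_i\frac{\s-t_i}{\s+\bar t_i}\Bigr)
\]
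is stable. Since $(\det\Phi)\Phi^\sim$ is stable, the function $(H+\Delta-H')\Phi^\sim$ is stable and vanishes at every $t_i$. So $H+\Delta$ and $H'$ have the same pair, which proves the claim.

The solutions $(\Phi,\Delta)$ of \eqref{eq:complete} therefore form an affine bundle over $\cM_k$, of dimension $\dim\mathcal N_l-\nu m(l-k)$. For $k<l$, its image in $\mathcal N_l$ has measure zero.

Let $k=l$. For almost every point of $\cM_l$, the matrix $S$ has distinct eigenvalues: its discriminant is real analytic and is nonzero on a dense set. On the fiber over such a point, $\det\Lo$ is a polynomial by \eqref{eq:syl}, and it is not identically zero. To see this, take $CV=wy^H$, where $c_i^Hw\ne0$ for all $i$ and $(y^H,S^H)$ is observable, and repeat the last paragraph of the proof of Proposition~\ref{prop:single}.

By Fubini's theorem, the solutions with $\det\Lo=0$ form a null set in a manifold of dimension $\dim\mathcal N_l$. Their image in $\mathcal N_l$ is a null set too.
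\end{proof}

\section{Interpolatory $H_\infty$ norm MOR}\label{sec:hinf}
We now compare the two optimization problems of \cite[Section 4]{Lin} in the MIMO setting. Let
\[
\varepsilon_l(H)=\inf\|H-\hH\|_\infty
\]
over all stable models $\hH$ over $\F$ of order at most $l$, with feedthrough allowed. Let $\mu_l(H)$ be the same infimum over those models that are two-sided tangential rational Krylov projections with all shifts in $\C_+$, including the zero model. Clearly $\varepsilon_l\le\mu_l$.

\begin{corollary}\label{cor:quasi}
Let $l\ge1$.
\begin{enumerate}
\item[\rm(a)] There are left data of size at most $l$ for which every completion satisfies
\[
\|H-\wH\|_\infty\le2l\,\sigma_{l+1}(H)+2\sum_{j>l}\sigma_j(H).
\]
\item[\rm(b)] If $\min\{m,p\}=1$, then $\mu_l(H)\le(4l+2)\,\varepsilon_l(H)$.
\item[\rm(c)] For arbitrary $m$ and $p$, we have $\mu_l(H+\Delta)\le(4l+2)\,\varepsilon_l(H+\Delta)$ for almost every $\Delta\in\mathcal N_l$.
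\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take the left data of the model in (G3) and use \eqref{eq:hankel}.

For (b) and (c), choose a countable family of stable models of order exactly $l$, with distinct poles, that is dense among the stable models of order at most $l$. Their left data are simple. Part (b) follows from \eqref{eq:hinf} and Proposition~\ref{prop:single}, after transposition if $p>1$. Part (c) follows from \eqref{eq:hinf} and Proposition~\ref{prop:generic}, since a countable union of null sets is a null set.
\end{proof}

The bound in (a) is the classical bound for balanced truncation plus the term $2l\,\sigma_{l+1}(H)$.

\subsection{The factor must grow linearly}
The next result applies to every model that interpolates the left data, stable or not. So no other rule for choosing the right data can improve the order of \eqref{eq:hinf}.

\begin{theorem}\label{thm:sharp}
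Let $l\ge1$ and $\eta>0$. There are a real stable system $H$ with $p=1$ and $m=2$, simple left data of size $l$, and a strictly proper $\hH\in\mathcal C(T,L)$ with $\|H-\hH\|_\infty=1$, such that the following holds. Every strictly proper model $H_r$ of order at most $l$ that interpolates $H$ at the left data satisfies
\[
\|H-H_r\|_\infty\ge2l+1-\eta .
\]
\end{theorem}

\begin{proof}
For $K>1$ and $M>0$, put $t_j=K^j$ and
\[
h(\s)=\sum_{j=1}^l\frac1{\s+t_j},\qquad
g(\s)=\frac1{1+\s/K^{l+1}}\prod_{j=1}^l\frac{\s-K^{j-1/2}}{\s+K^{j-1/2}} .
\]
Let $H=[Mh,\ g]$ and $\hH=[Mh,\ 0]$, and use the left shifts $t_1,\dots,t_l$. Then $\hH\in\mathcal C(T,L)$ and $\|H-\hH\|_\infty=\|g\|_\infty=1$.

Here $\Psi(\s)=\prod_j(\s-t_j)/(\s+t_j)$. The strictly proper interpolant of $g$ with denominator $\prod_j(\s+t_j)$ is
\[
g_*(\s)=\sum_{j=1}^l\frac{g(t_j)\Psi(\s)}{(\s-t_j)\Psi'(t_j)} .
\]
We have $g(0)=\Psi(0)=(-1)^l$. As $K\to\infty$,
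\[
g(t_j)\to(-1)^{l-j},\qquad t_j\Psi'(t_j)\to\tfrac12(-1)^{l-j}.
\]
Thus $g_*(0)\to-2l(-1)^l$. Fix $K$ so that $|g(0)-g_*(0)|>2l+1-\eta$.

Suppose the assertion fails along a sequence $M\to\infty$. Write the offending models as $[Mu_M,\ v_M]/q_M$, where $\deg q_M\le l$ and $\deg u_M,\deg v_M<l$. Then $u_M/q_M\to h$ uniformly on the imaginary axis.

Scale the coefficient vector of $(u_M,q_M)$ to unit length, and pass to a convergent subsequence. The limit $(u,q)$ is nonzero and satisfies $u=qh$. Hence $q$ is a nonzero constant multiple of $\prod_j(\s+t_j)$. The conditions $v_M(t_j)=g(t_j)q_M(t_j)$ now imply $v_M\to qg_*$. The second component of the error at $\s=0$ therefore tends to $g(0)-g_*(0)$, which contradicts the choice of $K$.
\end{proof}

\subsection{Left shifts on the imaginary axis}
Greedy methods such as the one in \cite{Lin} select imaginary shifts. Theorem~\ref{thm:complete} accepts these on the prescribed side, and the error is then governed by a Lebesgue constant. In this subsection $\F=\C$.

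Let $\hH=D+\widehat C(\s I-\widehat A)^{-1}\widehat B$ be stable and minimal of order $l$. Put
\[
\mathcal K=\{\widehat C(\s I-\widehat A)^{-1}x:\ x\in\C^l\}.
\]
Take points $t_i$ with $\mathrm{Re}\,t_i\ge0$ and unit vectors $c_i$, $1\le i\le l$. Assume that there are $y_1,\dots,y_l\in\mathcal K$ with $c_i^Hy_j(t_i)=\delta_{ij}$, and put $\Lambda=\sum_j\|y_j\|_\infty$.

\begin{proposition}\label{prop:axis}
Let $W^H$ have the rows $c_i^HC(t_iI-A)^{-1}$. Every completion of $W$ gives a stable model with $c_i^H\wH(t_i)=c_i^HH(t_i)$ for all $i$, and
\[
\|H-\wH\|_\infty\le(2l+2)(1+\Lambda)\|H-\hH\|_\infty .
\]
For every $\hH$, the points $t_i$ can be chosen on the imaginary axis so that $\Lambda\le l$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:complete} says that $c_i^HH_\perp(t_i)=0$. The interpolation property follows from Lemma~\ref{lem:one}(b).

For stable $G$, put $\mathcal IG=\sum_jy_j\,c_j^HG(t_j)$. This operator has norm at most $\Lambda$ by the maximum principle. It reproduces matrices with columns in $\mathcal K$, and $\mathcal IH_\perp=0$. By Lemma~\ref{lem:one}(b) applied to $\hH-D$, the columns of $[\hH\Phi^\sim]_+$ lie in $\mathcal K$. Therefore
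\[
H_\perp=(I-\mathcal I)[H\Phi^\sim]_+=(I-\mathcal I)\bigl[(H-\hH)\Phi^\sim\bigr]_+ .
\]
The bound follows from \eqref{eq:plus} with $d=k\le l$, since $\|H-\wH\|_\infty=\|H_\perp\|_\infty$.

The last assertion is Auerbach's argument. Fix a basis $f_1,\dots,f_l$ of $\mathcal K$, and maximize $|\det(c_i^Hf_j(t_i))|$ over imaginary $t_i$ and unit vectors $c_i$. The maximum is positive because the $f_j$ are independent. It is attained because they vanish at infinity. Cramer's rule gives $|c^Hy_j(t)|\le1$ for all imaginary $t$ and unit vectors $c$. Hence $\|y_j\|_\infty\le1$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have proved the following for stable systems with any numbers of inputs and outputs.
\begin{enumerate}
\item Any $l$ left data in the open right half plane can be completed by at most $l$ right data so that a stable model interpolates both sets. Its error is given by \eqref{eq:formula}.
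\item This model is within a factor $4l+2$ in the $H_\infty$ norm of every model in the comparison class of the left data, and its $H_2$ error is no larger than theirs. For prescribed left data, the best possible factor lies between $2l+1$ and $4l+2$.
\item Stable two-sided rational Krylov projection is within $4l+2$ of optimal $H_\infty$ reduction for all systems with one input or one output, and for generic MIMO systems.
\item With complex arithmetic, the left shifts can be placed on the imaginary axis. The interpolant is still stable, and the factor is at most $2(l+1)^2$.
\end{enumerate}

Several questions are not settled here. The proof of Lemma~\ref{lem:inner} suggests following a path of solutions from $G^0$, but we have no complexity bound for doing so. The lower bound of Theorem~\ref{thm:sharp} concerns prescribed left data only, and the factor may be smaller when both sides are optimized. We have not shown that the exceptional set in Corollary~\ref{cor:quasi}(c) is empty. Finally, our right shifts lie in the open half plane, and the argument does not give stability with all shifts on the imaginary axis.

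\end{document}
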